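# Gibbsian Content Caching Can Need Exponential Time to Beat Independent Placement, under Every Temperature Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling with slow cooling is known to converge to an optimal content placement in a cellular network with overlapping cells. We show that it can need time exponential in the number $N$ of base stations merely to improve on independent random placement. Fix any library of $M$ contents with positive popularities, any cache size $K<M$ and any $\epsilon>0$. We construct networks in which each cell meets a bounded number of others, and a placement with miss probability at most $\epsilon$ can be found in linear time. Yet, with probability $1-e^{-cN}$, the sampler does not beat the best independent placement by more than $\epsilon$ in its first $e^{cN}$ steps. For equal popularities and large $M/K$, this leaves a miss probability close to $1/e$. The bound holds from every exchangeable start and for every network-wide temperature schedule, including non-monotone and adaptive ones. The order of the exponent is optimal.

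The cells in this construction are disconnected unions of squares. For discs of two radii, two contents and a uniformly random start, we prove a weaker conclusion. A small constant fraction of the optimal hit rate can be lost for $e^{c\sqrt N}$ steps under every adaptive schedule, and in expectation for $e^{cN}$ steps under every predetermined schedule.

## I. Introduction

Caches at base stations (BSs) reduce the load on the backhaul. Where cells overlap, a user can reach several caches, so neighbouring BSs should store different contents. The simplest way to obtain such diversity is *independent content placement* (ICP), in which all BSs draw their contents independently from one optimized distribution [2].

Chattopadhyay, Błaszczyszyn and Keeler [1] proposed to coordinate the caches by Gibbs sampling. At each step a random BS resamples a virtual cache, using only information from its neighbours, and the real caches follow the virtual ones. They proved convergence to an optimal placement when the inverse temperature is $\beta_0\log(1+t)$ with $\beta_0$ small enough. In their experiments the sampler overtakes ICP within a few hundred steps. Their only bound on the convergence time, for a fixed temperature, exceeds $N^N$. They leave open the rate under an increasing inverse temperature.

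One may hope that a better schedule would secure at least part of the gain over ICP in polynomial time. *We show that, in the model of [1], no schedule can guarantee a constant part of this gain in subexponential time.* This is so even when every BS has a bounded number of neighbours and the placement problem is easy.

### A. Related Work

Optimal placement is NP-hard and can be approximated within a factor $1-1/e$ [3]. Avrachenkov, Goseling and Serbetci [4] study best-response updates, which are the zero-temperature limit of the sampler. They exhibit a slightly suboptimal equilibrium on a grid and use annealing to escape it. Etesami [5] proves rapid mixing at high temperature for a related placement problem. Hajek [6] characterizes the cooling schedules that converge in infinite time on a fixed instance.

With caches of size one, placement is a submodular welfare problem. Khot et al. [7] show that beating $1-1/e$ is NP-hard for welfare with coverage valuations. This gives conditional bounds and says nothing about easy instances. Mirrokni, Schapira and Vondrák [8] prove an unconditional value-query bound for general submodular valuations by hiding a partition. We also use a hidden partition. Their functions are modified so that nearly balanced allocations reveal nothing about it. Our hit rates do reveal the partition, and we show that this information pushes the sampler the wrong way.

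Slow mixing alone does not give lower bounds from natural initial states or under varying temperature. See [9], [10] for these difficulties in the planted clique problem. The closest results for arbitrary schedules that we know are those of Chen, Mikulincer, Reichman and Wein [11], for independent sets in $n$-vertex graphs. They obtain time $e^{\Omega(n)}$ at fixed temperature, and time $e^{n^\eta}$, for some $\eta>0$, under adaptive schedules. Our main bound combines adaptive schedules, bounded degree and a linear exponent.

Planting a solution so that local statistics point away from it is an idea of Jia, Moore and Strain [12]. Positively correlated distributions play a related role in hardness of approximation [13]. We also use exponential drift estimates in the style of [14]. The new ingredient is a polytope of nearly symmetric configurations on whose boundary the drift points inward at all temperatures simultaneously.

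### B. Organization and Our Contribution

- Section II recalls the model and the algorithms of [1].
- Section III gives the exponential lower bound for virtual and real caches, and shows that its exponent has the right order.
- Section IV gives lower bounds for circular cells of two sizes.
- Section V concludes. The longer proofs are in the appendices.

## II. System Model and Notation

### A. Network Model

The set of BSs is $\mathcal N=\{1,\dots,N\}$. As in [1], BS $j$ covers a cell $\mathcal C_j\subset\mathbb R^2$ of finite area and arbitrary shape. Put $\mathcal C=\bigcup_j\mathcal C_j$. For nonempty $s\subseteq\mathcal N$, let $\mathcal C(s)$ be the region covered by exactly the BSs in $s$. For $X\subseteq \mathcal N$, define

$$a(X)=\sum_{\emptyset\ne s\subseteq X}|\mathcal C(s)|,\qquad a_j(X)=\sum_{s\ni j,\ s\setminus\{j\}\subseteq X}|\mathcal C(s)|.$$

### B. Content Requests and Caching

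Requests for content $i\in\mathcal M=\{1,\dots,M\}$ form a space-time Poisson process on $\mathcal C$ of intensity $\lambda_i$. We assume $\lambda_1\ge\dots\ge\lambda_M>0$ and normalize $\sum_i\lambda_i=1$.

A configuration $B$ gives each BS a set of $K$ contents, where $1\le K<M$. Let $X_i$ be the set of BSs that do not store content $i$. The miss probability and the hit rate are

$$f(B)=\frac1{|\mathcal C|}\sum_i\lambda_i\,a(X_i),\qquad h(B)=|\mathcal C|\,(1-f(B)).$$

We write $h^*=\max_B h(B)$. Let $f_{\rm ICP}$ be the least expected miss probability when the caches are independent and identically distributed.

### C. Cache Update via Gibbs Sampling

Fix all caches except that of BS $j$. If BS $j$ stores the set $A$, the hit rate is a constant plus $\sum_{i\in A}g_{ij}$, where $g_{ij}=\lambda_i a_j(X_i)$ is the *gain* of content $i$. The virtual cache update of [1] therefore takes the following form.

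> **Algorithm 1 (virtual caches).** At step $t\ge1$, draw $j_t$ uniformly from $\mathcal N$. Replace its virtual cache by a $K$-set $A$, drawn with probability proportional to $\exp(\beta_t\sum_{i\in A}g_{ij_t})$. Call the resulting configuration $V(t)$.

An *adaptive schedule* chooses $\beta_t\in[0,\infty]$ as any function of the network and the past, before $j_t$ is drawn. The value $\infty$ means a uniformly random best response. A *predetermined schedule* is a deterministic sequence, which may depend on the network.

The start $V(0)$ is *exchangeable* if its law is invariant under permutations of the BSs. Examples are uniformly random caches, any ICP, and storing the $K$ most popular contents everywhere.

> **Algorithm 2 (real caches).** Run one step of Algorithm 1 per unit time, and cut time into epochs of lengths $T_k\uparrow\infty$. The *target* in an epoch is the virtual configuration at its beginning. A BS that fetches a requested content keeps it if and only if it belongs to its target. It then evicts a content outside its target.

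The real configuration at time $\tau$ is denoted by $R(\tau)$.

## III. A Lower Bound for Every Temperature Schedule

### A. The Bound for Virtual Caches

Let $d=\lceil M/K\rceil$, let $r$ be the least positive integer with $r(r-1)\ge d$, and put $D=d+r$. Define

$$\mu=\min\Big\{\sum_i\lambda_i(1-b_i)^D:\ b\in[0,1]^M,\ \sum_i b_i=K\Big\}>0.$$

This is the miss probability of the best ICP when every point is covered $D$ times.

**Theorem 1.** *Fix $M$, $K$, the popularities and $\epsilon\in(0,1)$. There are constants $c,\Lambda>0$ such that, for every sufficiently large multiple $N$ of $d$, some network of $N$ BSs has the following properties.*

*(a) Each point lies in at most $D$ cells. Each cell meets at most $\Lambda$ others, has area at most $\Lambda$, and contains a region of area at least $1/\Lambda$ that no other cell covers.*

*(b) A configuration with $f(B)\le\epsilon$ exists, and can be found in time $O(N)$ from the list of regions of positive area.*

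*(c) $|f_{\rm ICP}-\mu|\le\epsilon/2$.*

*(d) For every exchangeable start and every adaptive schedule,*

$$\mathbf P\big(f(V(t))\ge\mu-\epsilon/2\ \text{ for all }t\le e^{cN}\big)\ge1-e^{-cN}.$$

*Proof.* See Appendix C. ∎

**Remark 1.** For equal popularities, convexity gives $\mu=(1-K/M)^D$. This equals $1/16$ for $M=2$, $K=1$, and tends to $1/e$ as $M/K\to\infty$. For Zipf popularities with exponent $\gamma<1$, we have $M\lambda_M\ge1-\gamma$, so $\mu\ge(1-\gamma)(1-K/M)^D$. Since $\mu$ does not depend on $\epsilon$, the sampler's miss probability can exceed the optimal one by an arbitrarily large factor.

**Remark 2.** Under equal popularities, uniformly random caches achieve $(1-1/e)h^*$ in expectation on every network. Indeed, at a point covered $k$ times, $1-(1-K/M)^k\ge(1-1/e)\min\{1,kK/M\}$. Hence, over all $M$ and $K$, the best ratio that the sampler can guarantee for equal popularities in subexponential time is exactly $1-1/e$. It is attained at $\beta=0$.

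### B. The Hard Networks

Split the BSs into groups $G_1,\dots,G_d$ of size $n=N/d$, and put $\eta=\epsilon/8$. A *random list* of BSs is generated by first choosing a group uniformly.

- With probability $1-\eta$, the list is *long*. It has $r+1$ entries from the chosen group and one from each other group.
- With probability $\eta$, the list has just two entries, both from the chosen group.

Entries are drawn independently and uniformly within their groups. For $X\subseteq\mathcal N$, write $x_l=|X\cap G_l|/n$. The list lies inside $X$ with probability

$$P(x)=\frac{1-\eta}{d}\Big(\prod_{l}x_l\Big)\sum_l x_l^r+\frac\eta d\sum_l x_l^2. \tag{1}$$

The next lemma provides a sparse network in which the BSs covering a random user behave like a random list.

**Lemma 1.** *For every $\delta>0$ there is $\Lambda$ such that, for all large $n$, some network satisfies Theorem 1(a) and the following conditions.*

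*(i) The groups are the connected components of the graph that joins $j$ and $j'$ when $|\mathcal C(\{j,j'\})|>0$.*

*(ii) For every $X\subseteq\mathcal N$,*

$$|a(X)-NP(x)|\le\delta N,\qquad \sum_{l}\sum_{j\in G_l}\big|a_j(X)-d\,\partial_lP(x)\big|\le\delta N.$$

*Proof.* See Appendix A. ∎

Every long list meets every group, so the groups should specialize in complementary contents. A small amount of specialization, however, is penalized. Since $P$ is symmetric, for $l\ne m$ there is a polynomial $Q_{lm}$ with

$$d\,(\partial_lP-\partial_mP)(x)=(x_l-x_m)\,Q_{lm}(x). \tag{2}$$

Differentiating in $x_l$ shows that $Q_{lm}=d(\partial_l^2-\partial_l\partial_m)P$ on the diagonal. The long lists contribute the coefficient $r(r+1)$ to $d\,\partial_l^2P$, and $2r+d$ to $d\,\partial_l\partial_mP$. Hence

$$Q_{lm}(u,\dots,u)=(1-\eta)(r^2-r-d)\,u^{D-2}+2\eta\ \ge\ 2\eta,\qquad u\in[0,1]. \tag{3}$$

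Thus, near the diagonal, a content has a smaller gain in the group that stores it more often. To use this at every temperature, we need a monotonicity property of the update. Let $q_\beta(g,I)=\mathbf E|A\cap I|$, where the $K$-set $A$ has probability proportional to $\exp(\beta\sum_{i\in A}g_i)$.

**Lemma 2.** *Suppose that $g_i-g'_i\le g_k-g'_k$ for all $i\in I$ and $k\notin I$. Then $q_\beta(g,I)\le q_\beta(g',I)$ for every $\beta\in[0,\infty]$.*

*Proof.* See Appendix B. ∎

### C. The Bound for Real Caches

The optimality criterion of [1] is the time-average expected performance of the real caches. The lower bound transfers to it.

**Theorem 2.** *In the setting of Theorem 1(d), fix the epoch lengths $T_k\uparrow\infty$. There is $T_*$, independent of $N$ and of the schedule, such that for large $N$,*

$$\frac1T\int_0^T\mathbf E f(R(\tau))\,d\tau\ge\mu-\epsilon\qquad\text{whenever }T_*\le T\le e^{cN}.$$

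*Proof.* Once a target content is requested from the exclusive region of a BS, that BS holds it until the epoch ends. So, at time $u$ into an epoch, a given BS differs from its target with probability at most $Ke^{-\lambda_Mu/\Lambda}$.

Changing the cache of BS $j$ changes $f$ by at most $|\mathcal C_j|/|\mathcal C|$, and these numbers sum to at most $D$. The expected difference between the real and target miss probabilities therefore integrates to at most $DK\Lambda/\lambda_M$ over each epoch. Only $o(T)$ epochs begin before time $T$. By Theorem 1(d), each of their targets has expected miss probability at least $\mu-\epsilon/2-e^{-cN}$. ∎

### D. Optimality of the Exponent

A small refinement of the argument in [1, Section IV-A] gives a matching upper bound.

**Proposition 1.** *On the networks of Theorem 1, some fixed $\beta$ gives $\mathbf Ef(V(t))\le3\epsilon$ for all $t\ge e^{CN}$, from any start. Here $C$ does not depend on $N$.*

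*Proof.* Take $\beta=\epsilon^{-1}\Lambda\log\binom MK$. By the Gibbs variational principle, the stationary mean of $h$ is at least $h^*-\beta^{-1}N\log\binom MK$. Since $|\mathcal C|\ge N/\Lambda$, the stationary mean of $f$ is at most $2\epsilon$.

In $N$ steps, all BSs are picked with probability $N!/N^N\ge e^{-N}$. Each update chooses each $K$-set with probability at least $e^{-\beta\Lambda}/\binom MK$. So the $N$-step kernel dominates $e^{-(1+\beta\Lambda)N}$ times the uniform law. The total variation distance to stationarity is therefore at most $\epsilon$ after $e^{O(N)}$ steps. ∎

## IV. A Lower Bound for Circular Cells

The cells of Theorem 1 are far from convex. We now show that slow convergence also occurs in a two-tier network of discs. The conclusion here is a constant loss relative to the optimum, with no comparison to ICP.

**Theorem 3.** *Let $M=2$, $K=1$ and $\lambda_1=\lambda_2$, and let $V(0)$ be uniformly random. There are absolute constants $c,c_0>0$ such that each statement below holds for infinitely many $N$. In each case the network consists of discs of two radii, and no point is covered more than three times.*

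*(a) Under every predetermined schedule, $\mathbf Eh(V(t))\le(1-c_0)h^*$ for all $t\le e^{cN}$.*

*(b) Under every adaptive schedule, with probability at least $1-e^{-c\sqrt N}$, we have $h(V(t))\le(1-c_0)h^*$ for all $t\le e^{c\sqrt N}$.*

*Proof.* See Appendix D. ∎

**Remark 3.** In these networks, two large cells should store the same content and leave the other content to many small cells in their overlap. While the large cells store different contents, the small cells are indifferent and stay random at every temperature. The correct move then looks costly to the large cells.

**Remark 4.** The constant $c_0$ given by the proof is very small, and the ratio of the radii grows with $N$. The small cells have no exclusive regions, which [1] requires only for the real caches. Theorem 3 concerns the virtual caches.

## V. Conclusion

For general cells, the asymptotic optimality proved in [1] cannot be turned into a subexponential-time guarantee by any choice of temperature schedule. In the worst case, improving on independent placement takes $e^{\Theta(N)}$ steps, the same order of exponent as reaching a nearly optimal placement.

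Three questions remain open. (i) Does Theorem 1 hold for convex cells? (ii) Can $\sqrt N$ be replaced by $N$ in Theorem 3(b)? (iii) Does Theorem 1 hold for the single-content replacement variant of [1] when $K>1$? For $K=1$, that variant coincides with Algorithm 1.

## Appendix A: Proof of Lemma 1

We use Hoeffding's inequality [15]. A sum of $k$ independent variables, each in an interval of length $\ell$, exceeds its mean by $y$ with probability at most $\exp(-2y^2/(k\ell^2))$. The same bound holds for sampling without replacement.

**Sampling.** Put $\delta'=\delta/6$ and $L=\lceil4D^2/\delta'^2\rceil$. Draw $LN$ independent random lists. For each list, create a square of area $1/L$ covered by exactly the BSs on that list. All squares in this proof are disjoint.

Then $\mathbf Ea(X)=NP(x)$. For $j\in G_l$, let $x^+$ and $x^-$ be the density vectors of $X\cup\{j\}$ and $X\setminus\{j\}$. Uniformly in $X$ and $j$,

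$$\mathbf Ea_j(X)=N\big(P(x^+)-P(x^-)\big)=d\,\partial_lP(x)+O(1/n).$$

Fix $X$ and signs $e_j\in\{-1,1\}$. Each of $\sum_je_ja_j(X)$, $a(X)$ and $-a(X)$ is a sum of $LN$ independent terms in $[-D/L,D/L]$. So each exceeds its mean by $\delta'N$ with probability at most $\exp(-\delta'^2LN/(2D^2))\le e^{-2N}$. There are at most $2^N(2^N+2)$ such sums. Hence, with probability $1-o(1)$, both errors in (ii) are at most $\delta'N+O(1)$ for all $X$ simultaneously.

**Pruning.** Put $L_1=\lceil4LD^3/\delta'\rceil$. Delete every list that has a repeated entry, or that contains a BS appearing in more than $L_1$ lists.

By symmetry, a given BS appears in a random list with probability at most $D/N$. By Markov's inequality, a given list is therefore deleted with probability at most

$$D^2/n+LD^2/L_1\le\delta'/(2D)$$

for large $n$. So, with probability at least $1/2$, at most $\delta'LN/D$ lists are deleted. This increases each error in (ii) by at most $\delta'N$. Fix an outcome for which both the sampling and the pruning bounds hold.

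**Completion.** For each BS, add a square of area $\delta'$ covered by that BS alone. Order each group along a path, and for each consecutive pair add a square of area $\delta'$ covered by exactly that pair. Each error increases by at most $3\delta'N$, so (ii) holds for large $n$.

Every surviving long list has $D\ge4$ distinct entries. Thus every region covered by exactly two BSs joins members of one group, and the paths give (i). Each cell consists of at most $L_1+3$ squares, each covered by at most $D$ BSs. This gives Theorem 1(a) for a suitable $\Lambda$. ∎

## Appendix B: Proof of Lemma 2

The case $\beta=\infty$ follows by taking limits, so let $\beta$ be finite. Adding a constant to all coordinates of $g$ does not change the law of $A$. We may therefore assume that $g\le g'$ on $I$ and $g\ge g'$ outside $I$.

Let $Y_i=\mathbf 1\{i\in A\}$. For $i\ne k$, the covariance of $Y_i$ and $Y_k$ is a positive multiple of $E_{K-2}E_K-E_{K-1}^2$. Here $E_p$ is the $p$-th elementary symmetric polynomial in the weights $e^{\beta g_v}$, $v\notin\{i,k\}$, and is zero when $p$ is out of range. By Newton's inequalities, this covariance is nonpositive. Also,

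$$\frac{\partial q_\beta(g,I)}{\partial g_k}=\beta\,\mathrm{Cov}\Big(Y_k,\sum_{i\in I}Y_i\Big)=-\beta\,\mathrm{Cov}\Big(Y_k,\sum_{i\notin I}Y_i\Big).$$

The derivative is thus nonpositive for $k\notin I$ and nonnegative for $k\in I$. Moving from $g'$ to $g$ cannot increase $q_\beta$. ∎

## Appendix C: Proof of Theorem 1

**Step 1: Constants.** By (3) and compactness, there are $0<\theta\le\epsilon/(8D)$ and $0<c_1\le c_2$ such that

$$c_1\le\lambda_iQ_{lm}(x)\le c_2 \tag{4}$$

for all $i$, all $l\ne m$, and all $x\in[0,1]^d$ whose coordinates differ by at most $\theta$. Define

$$\Gamma=\frac{8c_2}{c_1},\qquad w_k=\theta\,\Gamma^{-k},\qquad\theta_k=w_1+\dots+w_k,\qquad\sigma=w_M,$$

with $\theta_0=0$. Take the network of Lemma 1 with

$$\delta=\min\Big\{\frac\epsilon{16},\ \frac{c_1\sigma^2}{2Kd}\Big\}.$$

None of these constants depends on $N$ or on the schedule. Part (a) holds by Lemma 1.

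**Step 2: Parts (b) and (c).** For a configuration $B$, let $x^i\in[0,1]^d$ be the density vector of $X_i$. Since $|\mathcal C|=a(\mathcal N)$ and $P(1,\dots,1)=1$, Lemma 1(ii) gives

$$\Big|f(B)-\sum_i\lambda_iP(x^i)\Big|\le2\delta. \tag{5}$$

The polynomial $P$ is an average of monomials of degree at most $D$, and $P(u,\dots,u)=(1-\eta)u^D+\eta u^2$. Hence

$$|P(x)-u^D|\le\eta+D\max_l|x_l-u|,\qquad u\in[0,1]. \tag{6}$$

Cover $\mathcal M$ by $d$ sets of size $K$, and store the $l$-th set throughout $G_l$. Each $x^i$ then has a zero coordinate. By (1) and (5), $f(B)\le\eta+2\delta\le\epsilon$. The groups can be found in time $O(N)$ by Lemma 1(i). This proves (b).

The marginal vectors of random $K$-sets are exactly the vectors $b$ in the definition of $\mu$ [2]. Under an ICP with marginals $b$,

$$\mathbf E\max_l|x^i_l-(1-b_i)|\le d/\sqrt n.$$

So (5) and (6) give $|f_{\rm ICP}-\mu|\le\eta+2\delta+Dd/\sqrt n\le\epsilon/2$ for large $n$. This proves (c).

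**Step 3: Balanced configurations.** For an ordered pair of distinct groups $(l,m)$, put

$$z_i=x^i_m-x^i_l,\qquad z(I)=\sum_{i\in I}z_i.$$

Thus $z_i$ is the fraction of $G_l$ that stores $i$, minus the corresponding fraction of $G_m$. Every cache has size $K$, so $z(\mathcal M)=0$. Call $B$ *balanced* if

$$z(I)\le\theta_{|I|}+\sigma\qquad\text{for all }(l,m)\text{ and all }I\subseteq\mathcal M.$$

In a balanced configuration, $|z_i|\le w_1+\sigma\le\theta$. Apply (6) with $u=x^i_1$, and note that $b_i=1-x^i_1$ is feasible in the definition of $\mu$. With (5), this gives

$$f(B)\ge\mu-\eta-D\theta-2\delta\ge\mu-\epsilon/2.$$

It remains to show that $V(t)$ stays balanced.

**Step 4: Inward drift.** Suppose that $B$ is balanced and that $z(I)\ge\theta_k$ for some $(l,m)$ and some $I$ of size $k$, where $1\le k\le M-1$. We claim that, for every $\beta$, one step of Algorithm 1 changes $z(I)$ by an amount $\Delta$ with

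$$\mathbf E\Delta\le-\frac{\sigma}{2N}. \tag{7}$$

Note that $\sigma\le w_{k+1}\le w_k/8$. Apply the balance condition to $I\setminus\{i\}$ and to $I\cup\{i\}$. This yields

$$z_i\ge w_k-\sigma\ge\tfrac78w_k\quad(i\in I),\qquad z_i\le w_{k+1}+\sigma\le2w_{k+1}\quad(i\notin I).$$

Put $\bar g_{il}=\lambda_id\,\partial_lP(x^i)$. By (2) and (4), $\bar g_{il}-\bar g_{im}=-\kappa_iz_i$ with $\kappa_i\in[c_1,c_2]$. Therefore

$$\bar g_{il}-\bar g_{im}\le-\tfrac78c_1w_k\quad(i\in I),\qquad\bar g_{il}-\bar g_{im}\ge-\tfrac14c_1w_k\quad(i\notin I). \tag{8}$$

The two bounds are separated by $\frac58c_1w_k\ge5c_1\sigma$.

Call a BS $j\in G_v$ *typical* if $|g_{ij}-\bar g_{iv}|\le c_1\sigma$ for all $i$. By Lemma 1(ii) and $\sum_i\lambda_i=1$,

$$\sum_v\sum_{j\in G_v}\sum_i|g_{ij}-\bar g_{iv}|\le\delta N.$$

So at most $\delta N/(c_1\sigma)$ BSs are atypical.

Match $G_l$ with $G_m$ by any bijection. Suppose that the matched BSs $j\in G_l$ and $j'\in G_m$ are both typical. Then each difference $g_{ij}-g_{ij'}$ is within $2c_1\sigma$ of the corresponding difference in (8). Lemma 2 applies and gives $q_\beta(g_{\cdot j},I)\le q_\beta(g_{\cdot j'},I)$. For any other matched pair, the two values differ by at most $K$. Hence

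$$\mathbf E\Delta=\frac1{Nn}\Big[\sum_{j\in G_l}q_\beta(g_{\cdot j},I)-\sum_{j'\in G_m}q_\beta(g_{\cdot j'},I)\Big]-\frac{z(I)}N\le\frac1N\Big[\frac{Kd\delta}{c_1\sigma}-\sigma\Big].$$

By the choice of $\delta$, this proves (7).

**Step 5: Exit time.** Condition on the multiset of initial caches. By exchangeability, each group receives a uniform sample of size $n$ without replacement. By Hoeffding's inequality, all initial $|z_i|$ are at most $\sigma/M$, except with probability $2dMe^{-n\sigma^2/(2M^2)}$. Assume that this holds. Then initially $z(I)\le\sigma<\theta_1$ for all $(l,m)$ and $I$.

Fix $(l,m)$, a set $I$ of size $1\le k\le M-1$, and a time $u$. Let $Z_t$ be the value of $z(I)$ in $V(t)$, so that $|Z_{t+1}-Z_t|\le K/n$. Stop at the first time $t\ge u$ at which $V(t)$ is unbalanced or $Z_t<\theta_k$.

Each $\beta_t$ is fixed before $j_t$ is drawn, so (7) holds conditionally on the past until we stop. Put $\alpha=\sigma/(2dK^2)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

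$$\mathbf E\big[e^{\alpha n(Z_{t+1}-Z_t)}\mid\text{past}\big]\le1-\frac{\alpha\sigma}{2d}+\alpha^2K^2=1.$$

The stopped process $e^{\alpha n(Z_t-Z_u)}$ is thus a nonnegative supermartingale. By the maximal inequality, the stopped increment $Z_t-Z_u$ reaches $\sigma/2$ with probability at most $e^{-\alpha\sigma n/2}$.

Suppose that balance first fails at a time $\tau\le T$, for the triple $(l,m,I)$. Then $I\ne\emptyset,\mathcal M$. Let $u-1$ be the last earlier time at which $Z<\theta_{|I|}$. The process started at $u$ is not stopped before $\tau$, and $Z_\tau-Z_u\ge\sigma-K/n\ge\sigma/2$ for large $n$. A union bound over $(l,m)$, $I$ and $u$ gives

$$\mathbf P(\text{balance fails by time }T)\le2dMe^{-n\sigma^2/(2M^2)}+Td^22^Me^{-\alpha\sigma n/2}.$$

Taking $T=e^{cN}$ with $c$ small enough proves (d). ∎

## Appendix D: Proof of Theorem 3

**Step 1: The network.** Let BSs 1, 2 and 3 have unit discs centred at $(-\frac12,0)$, $(\frac12,0)$ and $(0,v)$, with $v\ge0$. Put

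$$W=|(\mathcal C_1\cap\mathcal C_2)\setminus\mathcal C_3|,\qquad W'=|(\mathcal C_1\cap\mathcal C_3)\setminus\mathcal C_2|=|(\mathcal C_2\cap\mathcal C_3)\setminus\mathcal C_1|.$$

At $v=0$ we have $W=0<W'$, and for large $v$ we have $W'=0<W$. The two areas never vanish together. Indeed, $W=0$ forces $v<1/2$, and then a neighbourhood of $(-\frac12,0)$ lies in $\mathcal C_1\cap\mathcal C_3$. By continuity we can fix $v$ with $W'=W/5>0$.

Inside $(\mathcal C_1\cap\mathcal C_2)\setminus\mathcal C_3$, place $n$ disjoint equal discs of total area $0.9W$. This is possible for large $n$, since the hexagonal packing has density $\pi/\sqrt{12}>0.9$. These discs are the cells of the *small* BSs.

Call these $n+3$ BSs a *cluster*. The network consists of $\nu$ disjoint clusters, so $N=\nu(n+3)$. We take $\nu=1$ for (a) and $\nu=n$ for (b).

**Step 2: The hit rate.** In a cluster, consider the multiply covered points whose covering BSs all store the same content. Write their area as $WH$. The hit rate of the cluster is a constant minus $WH/2$.

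Call the cluster *split* if BSs 1 and 2 store different contents.

- In a split cluster, $H=0.2$, whatever the other BSs store.
- In an unsplit cluster, $H\ge0.1+0.9y$, where $y$ is the fraction of small BSs that agree with BSs 1 and 2.

The value $H=0.1$ is attained when BSs 1 and 2 store one content and all the others store the other. So each split cluster loses $W/20$ against the optimum. Since $h^*\le3\pi\nu$, it suffices to show that a constant fraction of the clusters is split.

Call a cluster *mixed* if each content is stored by at least $n/4$ of its small BSs. Put $\rho_t=1/(1+e^{\beta_tW/20})\le1/2$. An update of BS 1 or 2 at step $t$ produces a split cluster with probability at least $\rho_t$. If the cluster is mixed, the unsplit alternative has $H\ge0.325$, and this probability is at least $1-\rho_t$. In a split cluster, a small BS updates by a fair coin at every temperature.

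**Step 3: A coupling.** Give each step an independent uniform variable $U_t\in[0,1]$ and an independent fair coin $\xi_t$. When BS 1 or 2 of a cluster is picked, let the result be split if and only if $U_t$ is below the probability of that outcome. Call such a step *low* for the cluster if $U_t<\rho_t$, and *high* if $U_t>1-\rho_t$. A low step always gives a split cluster. In a mixed cluster, every update of BS 1 or 2 that is not high gives a split cluster.

When a small BS in a split cluster is picked, give it the content $\xi_t$. Extend $(j_t,\xi_t)$ to $t\le0$, and initialize each small BS by its last coin up to time 0. This gives the required uniform law.

Let $\mathcal G$ be the following event. For every cluster, every $1\le t\le T$ and each content, at least $n/4$ small BSs of the cluster are picked in steps $t-N,\dots,t-1$ and have that content as their last coin in this window.

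Any $k$ given BSs are all unpicked in a window with probability $(1-k/N)^N\le e^{-k}$. So the number $Z$ of unpicked small BSs in a cluster satisfies, for $s\ge0$,

$$\mathbf Ee^{sZ}\le\sum_k\binom nk(e^s-1)^ke^{-k}=\big(1+(e^s-1)/e\big)^n.$$

Since $1/e<0.4$, Chernoff's bound gives $Z\le0.4n$ except with probability $e^{-\Omega(n)}$. Given the picks, the last coins of the remaining BSs are independent and fair. Hence, for an absolute constant $c'>0$ and large $n$,

$$\mathbf P(\mathcal G^c)\le\nu Te^{-c'n}. \tag{9}$$

**Step 4: Protected clusters.** We mark some clusters as *protected*, and give each of them an age in $\{0,\dots,N\}$. A protected cluster of age $N$ is *mature*. Initially, the split clusters are mature and the others are unprotected.

When BS 1 or 2 of a cluster is picked, its mark changes as follows.

- A mature cluster becomes unprotected if the step is high, and otherwise stays mature.
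- Any other cluster becomes protected with age 0 if the step is low, and otherwise is unprotected after the step.

At every other step, the age of a protected cluster increases by one, up to $N$.

On $\mathcal G$, every protected cluster is split at all times up to $T$. This follows by induction. Protection starts in a split state, and only an update of BS 1 or 2 can end that state. A mature cluster has been split for the last $N$ steps, or since time 0. Its small BSs have therefore used the coins $\xi$ throughout the last window, so it is mixed. It then stays split unless the step is high.

**Step 5: Part (a).** Here the $\rho_t$ are deterministic. Fix $t\le T$, and let $S$ be the last step up to $t$ that is low or high. If there is no such step, the cluster is protected at time $t$ with conditional probability $1/2$.

Now condition on $S=s$. Step $s$ is low with probability $1/2$. The later steps up to $t$ are independent, and each is conditioned to be neither low nor high. So each picks BS 1 or 2 with probability at most $2/N$. If step $s$ is low and neither BS is picked in steps $s+1,\dots,\min\{s+N,t\}$, then the cluster is protected at time $t$. Therefore

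$$\mathbf P(\text{the cluster is split at time }t)\ge\tfrac12(1-2/N)^N-\mathbf P(\mathcal G^c).$$

By (9), this is at least $1/16$ for $T=e^{cN}$, with $c$ small and $N$ large. This proves (a).

**Step 6: Part (b).** Give a protected cluster of age $u$ the weight $\psi(u)=(1+4/N)^{u-N}\in[e^{-4},1]$. Let $\Psi_t$ be the total weight after step $t$. Just before step $t$, let $Y$ be the total weight of the immature protected clusters. Let $\nu_1$ and $\nu_0$ be the numbers of mature and of unprotected clusters.

Then $\Psi_t-\Psi_{t-1}\ge4Y/N-J$, where $J=0$ except in the following disjoint cases.

- BS 1 or 2 of an immature protected cluster of age $u$ is picked, and $J=\psi(u+1)$. This has probability $2/N$ for each such cluster.
- The step is high for a mature cluster, and $J=1$. This has probability $2\rho_t\nu_1/N$.
- The step is low for an unprotected cluster, and $J=-e^{-4}$. This has probability $2\rho_t\nu_0/N$.

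For large $N$ we have $e^{\psi(u+1)}-1\le(e-1)\psi(u+1)\le2\psi(u)$. Hence

$$\mathbf E[e^J\mid\text{past}]\le1+\frac{4Y}N+\frac{2\rho_t}N\Big[(e-1)\nu_1-\big(1-e^{-e^{-4}}\big)\nu_0\Big].$$

Suppose that $\Psi_{t-1}\le\nu/1000$. Then $\nu_1\le\nu/1000$ and $\nu_0\ge(1-e^4/1000)\nu\ge0.94\nu$. Since $1-e^{-e^{-4}}>0.018$, the bracket is negative. Thus, for every $\beta_t$,

$$\mathbf E\big[e^{-(\Psi_t-\Psi_{t-1})}\mid\text{past}\big]\le e^{-4Y/N}(1+4Y/N)\le1.$$

Initially $\Psi_0\ge\nu/4$, except with probability $e^{-\nu/8}$. Also, $\Psi$ decreases by at most 1 in a step. As in Step 5 of Appendix C, apply the maximal inequality from each time at which $\Psi$ enters $[0,\nu/1000]$, stopping when it leaves. This gives

$$\mathbf P\Big(\min_{t\le T}\Psi_t\le\nu/2000\Big)\le e^{-\nu/8}+Te^{1-\nu/2000}.$$

On $\mathcal G$, at least $\Psi_t$ clusters are split at time $t$. Since $\nu=n$ and $N=n(n+3)$, this bound and (9) prove (b) with $T=e^{c\sqrt N}$ and $c$ small enough. ∎
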